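# High-accuracy global solutions of the (ℓp, ℓq) Procrustes problems with p ≠ 2

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The (ℓp, ℓq) Procrustes problem · 3 Methods for the cases with p ≠ 2 · 4 The one-dimensional minimization problems · 5 The solution of the entire problem for p ≠ 2 · 6 The cases p = 2 and q ≠ 2 · 7 Conclusions

## 1 Introduction

In a Procrustes problem, a matrix $A$ is to be brought close to a matrix $B$ by a transformation from a prescribed group. For orthogonal transformations and the Frobenius norm, a singular value decomposition gives the answer [18]. Fankhänel and Benner [8] changed both the group and the norm. For $A,B\in\mathbb F^{N\times n}$ with $n<N$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$, their $(\ell_p,\ell_q)$ Procrustes problem is

$$\text{minimize } \|AU-B\|_q\quad\text{s. t. } U \text{ is an isometry of the } \ell_p \text{ norm}, \tag{1.1}$$

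where $\|\cdot\|_q$ is the entrywise norm.

For $p\ne2$ they reduced (1.1) to an assignment problem and $n^2$ minimizations over the scalars of modulus one. This solves the real case in $\mathcal O(Nn^2)$. In the complex case they obtained efficient global methods only for $q\in\{2,4,\infty\}$. The method for $q=\infty$ takes $\mathcal O(N^3)$ per minimization [8, Theorem 4.32].

For the other exponents they proposed local iterations and Branch-and-Bound. For $1\le q<2$ and an angular tolerance $\varepsilon$, they bound the runtime of the latter by $\mathcal O(N\log N+\varepsilon^{-1}\log\varepsilon^{-1})$ [8, Theorem 4.7]. This is exponential in the number of digits of $\varepsilon$. The count also leaves out the evaluations of the objective, which add $\mathcal O(N^2+N/\varepsilon)$. The cases $p=2$, $q\ne2$ were left open. Trendafilov [21] treated the real case $p=2$, $q=1$ numerically.

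Several neighbouring problems have been studied. Without the constraint on the modulus, the scalar problem for $q=1$ is the convex Fermat–Weber problem, which Cohen et al. solve to high accuracy in nearly linear time [6]. Ask et al. give globally optimal planar registration methods for certain robust losses [2]. Jubran and Feldman approximate planar alignment under powers of distances within a constant factor [14]. Bhattacharjee, Campbell and Shome optimize one planar rotation together with a matching, for the squared loss [3]. For the full orthogonal group, Amir, Kovalsky and Dym approximate the sum of Euclidean errors within $\sqrt2$ [1]. Shu proved that the unbalanced problem in the Frobenius norm is NP-hard [20].

We remove the exponential dependence on the accuracy for all exponents at once. We call an isometry an *$\varepsilon$-solution* if its value in (1.1) is at most $1+\varepsilon$ times the global minimum. Throughout, $0<\varepsilon\le1/2$ and $L=\log_2(N/\varepsilon)$.

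**Theorem 1.1.** *Let $p\in[1,\infty]\setminus\{2\}$. There are deterministic algorithms with the following numbers of arithmetic operations.*

*(i) For both fields and every $q\in[1,\infty]$, an $\varepsilon$-solution can be computed in*
$$\mathcal O\big(Nn^2L^2\log^2(1/\varepsilon)\big).$$
*The exponent $q$ is part of the input, and the constant is absolute. Suppose that the entries are (Gaussian) integers of at most $\tau$ bits, and that $q$ is $\infty$ or a rational number of at most $\tau$ bits. Then the bit complexity is larger only by a factor $(\tau+L)^{\mathcal O(1)}$, and the output is an exact isometry with (Gaussian) rational entries.*

*(ii) For $q=\infty$, an exact solution can be computed in $\mathcal O(Nn^2\log N)$.*

*(iii) For each fixed even integer $q$, an $\varepsilon$-solution can be computed in $\mathcal O(Nn^{1.38}+n^{2.5}L)$.*

*(iv) For $\mathbb F=\mathbb R$ and every $q\in[1,\infty]$, an $\varepsilon$-solution can be computed in $\mathcal O(Nn^{1.69}L^3)$.*

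Item (i) is the main result. With $n=1$ it solves the nonconvex scalar problem globally, in a time that is linear in $N$ up to logarithmic factors. We know of no earlier bound that is polynomial in $\log(1/\varepsilon)$ for general $q$. Item (ii) replaces $N^3$ by $N\log N$ through a standard envelope computation, and it is needed for (i).

The cases that were left open behave differently.

**Theorem 1.2.** *Fix $\mathbb F$ and an exponent $q\in[1,\infty]\setminus\{2\}$ which is rational or $\infty$. There is a constant $C$ such that, for $p=2$, it is NP-hard to approximate the minimum in (1.1) within the factor $1+n^{-C}$. This holds even for $N=n+2$ and integer entries of modulus at most $n^C$.*

Chapter 2 recalls the decomposition from [8], and chapter 3 provides three tools. Chapter 4 treats the scalar problems. Chapter 5 completes the proof of Theorem 1.1, and chapter 6 proves Theorem 1.2.

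All matrix norms are entrywise, so $\|\cdot\|_2$ is the Frobenius norm. We write $a_{\cdot j}$ for the $j$-th column of $A$, a star for the conjugate transpose, and $i$ for the imaginary unit. The bracket $[\,\cdot\,]$ is one if the enclosed condition holds and zero otherwise.

## 2 The (ℓp, ℓq) Procrustes problem

**Definition 2.1.** *Let $\mathcal U_{n,p}$ be the set of all $U\in\mathbb F^{n\times n}$ with $\|U^*v\|_p=\|v\|_p$ for all $v\in\mathbb F^n$. We put*
$$\rho_q=\min_{U\in\mathcal U_{n,p}}\|AU-B\|_q .$$

For $q<\infty$ the residual used in [8] is $\rho_q^q$. It is approximated within $1+\varepsilon$ by any $\varepsilon/(2q)$-solution.

An arithmetic operation is an addition, subtraction, multiplication, division, square root or comparison of real numbers. We do not assume that $q$-th powers can be evaluated. We may take $\varepsilon$ to be a power of two, and we fix the parameters

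$$M=nN,\qquad \eta=\frac{\varepsilon}{16}\le\frac1{32},\qquad d=\log_2\frac1\eta,\qquad \theta=\frac{\eta}{2M}. \tag{2.1}$$

**Proposition 2.2** (see [16])**.** *The set $\mathcal U_{n,2}$ consists of the unitary matrices in $\mathbb F^{n\times n}$. For $p\neq 2$, the set $\mathcal U_{n,p}$ consists of the products of a unitary diagonal matrix and a permutation matrix.*

### 2.1 The cases with p ≠ 2

An isometry is now given by a permutation $\pi$ and scalars $\mu_1,\dots,\mu_n$ of modulus one. Column $\pi(j)$ of $AU-B$ is

$$\mu_ja_{\cdot j}-b_{\cdot\pi(j)}. \tag{2.2}$$

Therefore an objective which is a sum or a maximum over the columns can be minimized in two stages. One finds the best scalar for each pair $(j,k)$, and then solves an assignment or bottleneck assignment problem. This is the decomposition of [8]. It remains valid if the scalar for $(j,k)$ is restricted to a set $G_{jk}$.

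We use the following known bounds.

- A maximum matching in a bipartite graph with $n$ vertices on each side can be found in $\mathcal O(n^{2.5})$ [13]. Binary search therefore solves the bottleneck assignment problem in $\mathcal O(n^{2.5}\log 2n)$, using the weights only in comparisons.
- The assignment problem with integer weights in $[0,W]$, $W\ge2$, can be solved in $\mathcal O(n^{2.5}\log(nW))$ [9].
- For $N'\ge n$, an $n\times N'$ matrix and an $N'\times n$ matrix can be multiplied in $\mathcal O(N'n^{1.38})$, by applying [7] to square blocks.

## 3 Methods for the cases with p ≠ 2

### 3.1 Minimization over an arithmetic progression

An arithmetic progression is always stored by its first term, its step and its length. The following lemma is an application of Sturm's classical method.

**Lemma 3.1.** *Let $T$ be an arithmetic progression with at most $K\ge2$ terms. Let $R$ be a real polynomial of degree at most $2r$, where $r\ge1$. A minimizer of $R(t)/(1+t^2)^r$ over $T$ can be computed in $\mathcal O(r^2\log K)$.*

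*Proof.* The derivative has the same real zeros as $W=(1+t^2)R'-2rtR$. If $W=0$, the function is constant. Otherwise Euclid's algorithm gives the squarefree part of $W$ and its Sturm sequence in $\mathcal O(r^2)$. We store the quotients, whose degrees add up to $\mathcal O(r)$. Running the Euclidean recurrence backwards then evaluates the whole sequence at a point in $\mathcal O(r)$. By Sturm's theorem, we can thus count the distinct zeros of $W$ in any interval $(t,t']$ in $\mathcal O(r)$.

Bisect the index range of $T$ recursively, and discard intervals without a zero. Only $\mathcal O(r)$ intervals survive on each level. So in $\mathcal O(r^2\log K)$ we find all neighbours $t<t'$ in $T$ for which $(t,t']$ contains a zero. Mark these points and the two ends of $T$.

The function is monotone between consecutive marked points which are not neighbours in $T$. Hence one of the $\mathcal O(r)$ marked points is a minimizer. □

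### 3.2 A piecewise polynomial substitute for the power function

We use Taylor expansions on geometrically growing intervals, a device familiar from the fast multipole method [12]. The ratio of the intervals is adapted to $q$, and the function is cut off at both ends. As a result, neither the degree nor the number of pieces depends on $q$.

Let $1\le q<\infty$, and let $m_0=\mathcal O(L)$ be the least integer with $(6/5)^{m_0}\ge2M/\eta$. Put

$$\kappa=1+\frac1{2q},\qquad S_k(z)=\sum_{j=0}^k\binom{q/2}{j}z^j,\qquad \tilde\nu=S_{d+m_0}\Big(\frac1{2q}\Big),$$

$$\Phi(y)=\begin{cases}0,&0\le y<\kappa^{-m_0},\\ \tilde\nu^{\,m}S_d(y\kappa^{-m}-1),&\kappa^m\le y<\kappa^{m+1},\quad -m_0\le m<m_0,\\ \tilde\nu^{\,m_0},&y\ge\kappa^{m_0}.\end{cases}$$

The function $\Phi$ has $\mathcal O(L)$ polynomial pieces of degree at most $d$. All coefficients are computed by $\mathcal O(Ld^2)$ rational operations.

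**Lemma 3.2.** *The function $\Phi$ satisfies*

*(i) $0\le\Phi(y)\le(1+3\eta)y^{q/2}$ for all $y\ge0$,*

*(ii) $\Phi(y)\ge(1-3\eta)y^{q/2}-\eta/(2M)$ for $0\le y<\kappa^{m_0}$,*

*(iii) $\Phi(y)>2M$ for $y\ge\kappa^{m_0}$.*

*Proof.* Since $|q/2-j|\le q(j+1)$ for $j\ge0$, we have $|\binom{q/2}{j}|\le q^j$. Summing the tail of the binomial series gives

$$\left|\frac{S_k(z)}{(1+z)^{q/2}}-1\right|\le2^{-k}\qquad\text{for }0\le z\le\frac1{2q}. \tag{3.1}$$

Let $\nu=\kappa^{q/2}$. Bernoulli's inequality yields $\nu\ge\sqrt{3/2}>6/5$, so $\nu^{m_0}\ge2M/\eta$. By (3.1),
$$|\tilde\nu/\nu-1|\le\eta2^{-m_0}\le\eta/(2m_0).$$
Consequently $e^{-\eta}\le(\tilde\nu/\nu)^m\le e^\eta$ for $|m|\le m_0$.

On the middle pieces, (3.1) now shows
$$1-3\eta\le e^{-\eta}(1-\eta)\le\frac{\Phi(y)}{y^{q/2}}\le e^\eta(1+\eta)\le1+3\eta .$$
On the first piece, $y^{q/2}<\nu^{-m_0}\le\eta/(2M)$. On the last piece,
$$2M<e^{-\eta}\nu^{m_0}\le\Phi(y)\le e^\eta\nu^{m_0}\le e^\eta y^{q/2}.\qquad\square$$

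### 3.3 Sums of piecewise polynomial functions

The next lemma is needed only for Theorem 1.1 (iv). It combines Matoušek's dominance product [17] with the treatment of piecewise polynomials by Labib, Uznański and Wolleb-Graf [15]. We include a proof to record the dependence on the degree and the number of pieces.

**Lemma 3.3.** *Let $\mathbb R$ be partitioned into $s$ intervals, on each of which $f$ is a given polynomial of degree at most $r$, where $r\ge1$. For $A,B\in\mathbb R^{N\times n}$, all $n^2$ sums $\sum_lf(a_{lj}-b_{lk})$ can be computed in $\mathcal O(sr^2Nn^{1.69})$.*

*Proof.* Write $f(x)$ as a polynomial plus $s-1$ terms of the form $[x\ge z]R(x)$ or $[x>z]R(x)$. Expand each polynomial as $R(a-b)=\sum_{m=0}^ra^mR_m(b)$. Evaluating all these factors at the matrix entries costs $\mathcal O(sr^2Nn)$. Apart from $r+1$ ordinary matrix products, we are left with $\mathcal O(sr)$ arrays of the form
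$$\sum_l[a_{lj}\ge b_{lk}+z]\,x_{lj}y_{lk},\qquad j,k=1,\dots,n,$$
possibly with a strict inequality.

For each $l$, sort the $2n$ numbers $a_{lj}$ and $b_{lk}+z$. Break ties so that the condition holds exactly when $a_{lj}$ comes later than $b_{lk}+z$. Cut the list into $g=\Theta(n^{0.31})$ consecutive groups of size $\mathcal O(n/g)$. Pairs within one group are treated directly, at a total cost of $\mathcal O(Nn^2/g)$.

The other pairs contribute the product of an $n\times Ng$ matrix and an $Ng\times n$ matrix. In the first matrix, entry $(j,(l,m))$ is $x_{lj}$ if $a_{lj}$ is in group $m$. In the second, entry $((l,m),k)$ is $y_{lk}$ if $b_{lk}+z$ is in a group before $m$. All remaining entries are zero. This product costs $\mathcal O(Ngn^{1.38})$. □

## 4 The one-dimensional minimization problems

In this chapter $\mathbb F=\mathbb C$. We fix a pair of columns $a=a_{\cdot j}$, $b=b_{\cdot k}$ and study $\|\mu a-b\|_q$ for $|\mu|=1$.

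### 4.1 Transformation into problems over a grid

The unit circle is covered by the two arcs
$$\mu_\omega(t)=\omega\,\frac{1+it}{1-it},\qquad t\in[-1,1],\quad\omega\in\{1,-1\}.$$
Fix $\omega$, and put $u=\omega a-b$ and $v=i(\omega a+b)$. Then

$$g_q(t):=\|\mu_\omega(t)a-b\|_q=\frac{\|u+tv\|_q}{\sqrt{1+t^2}},\qquad |\mu_\omega(t)a_l-b_l|^2=\frac{Q_l(t)}{1+t^2}, \tag{4.1}$$

where $Q_l(t)=|u_l+tv_l|^2$ is a real polynomial of degree at most two.

The minimum can be arbitrarily small compared with the data, so no fixed grid guarantees a small relative error. We therefore take the position and the scale of the grid from a least squares problem.

**Definition 4.1.** *If $v=0$, let $T_\omega=\{1\}$. Otherwise let $t_0$ minimize $\|u+tv\|_2$ over $[-1,1]$, and put $w=u+t_0v$. If $w=0$, let $T_\omega=\{t_0\}$. In the remaining case put $\lambda_0=\min\{1,\|w\|_2/\|v\|_2\}$, choose $\lambda\in[\lambda_0/2,\lambda_0]$, and set*
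$$\delta=\frac{\theta\lambda}{3N},\qquad T_\omega=\{t_0+s\delta\mid s\in\mathbb Z,\ |s|\le18N^2/\theta\}\cap[-1,1].$$
*The **grid** of the pair $(j,k)$ is $G_{jk}=\mu_1(T_1)\cup\mu_{-1}(T_{-1})$.*

In the arithmetic model we take $\lambda=\lambda_0$, and in the bit model we take a power of two. We have $\log|T_\omega|=\mathcal O(L)$. The description of $T_\omega$ is obtained from $\|a\|_2^2$, $\|b\|_2^2$ and $a^*b$ in $\mathcal O(L)$.

**Lemma 4.2.** *Let $q\in[1,\infty]$, and let $t^*$ minimize $g_q$ over $[-1,1]$. Then some $t\in T_\omega$ satisfies $g_q(t)\le(1+\theta)g_q(t^*)$. Given $t^*$, such a point can be found in $\mathcal O(L)$.*

*Proof.* If $v=0$ or $w=0$, the single point of $T_\omega$ is a minimizer. Assume otherwise. For $y\ne0$, the quotients $\|x\|_q/\|y\|_q$ and $\|x\|_2/\|y\|_2$ differ at most by the factor $N^{|1/2-1/q|}\le N$.

From $g_q(t^*)\le g_q(t_0)$ we obtain $\|u+t^*v\|_q\le\sqrt2\|w\|_q$. Hence $|t^*-t_0|\,\|v\|_q\le3\|w\|_q$. Together with $|t^*-t_0|\le2$ this gives
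$$|t^*-t_0|\le3N\lambda_0\le6N\lambda=(18N^2/\theta)\,\delta .$$
Thus rounding $t^*$ towards $t_0$ yields a point $t\in T_\omega$ with $|t-t^*|\le\delta$. Bisection finds it in $\mathcal O(L)$.

By the choice of $t_0$,
$$\frac{\delta\|v\|_q}{\|u+t^*v\|_q}\le\frac{N\delta\|v\|_2}{\|u+t^*v\|_2}\le\frac{N\delta\|v\|_2}{\|w\|_2}\le\frac{N\delta}{\lambda}=\frac\theta3 .$$
Moreover, $\sqrt{1+(t^*)^2}\le(1+\delta)\sqrt{1+t^2}$ and $\delta\le\theta/3$. Therefore
$$g_q(t)\le(1+\theta/3)^2g_q(t^*)\le(1+\theta)g_q(t^*).\qquad\square$$

### 4.2 The case q = ∞

Here we use the divide-and-conquer computation of an upper envelope [19].

**Lemma 4.3.** *An exact minimizer of $\|\mu a-b\|_\infty$ over the unit circle can be computed in $\mathcal O(N\log N)$.*

*Proof.* Treat each arc separately. Partition $[-1,1]$ into maximal intervals of positive length on which $\max_lQ_l$ agrees with a single polynomial $Q_l$. Label each interval by the least such $l$.

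The difference of two of these polynomials changes sign at most twice. So the sequence of labels has no subsequence $l,m,l,m$ with $l\ne m$. It is a Davenport–Schinzel sequence of order two and has length at most $2N-1$ [19]. The corresponding bound holds for every subfamily.

Two envelopes can be merged in linear time, by solving one equation of degree at most two on each interval of the common refinement. Recursive halving of the family therefore gives the envelope in $\mathcal O(N\log N)$.

On each interval we minimize $Q_l(t)/(1+t^2)$. The numerator $(1+t^2)Q_l'-2tQ_l$ of its derivative has degree at most two. So this takes constant time per interval. □

*Proof of Theorem 1.1 (ii).* Apply Lemma 4.3 to all pairs of columns, or compare the two signs if $\mathbb F=\mathbb R$. Then solve the bottleneck assignment problem. □

### 4.3 The case q < ∞

After the power function has been replaced by $\Phi$, the problem over the grid can be solved exactly. We sweep over the breakpoints of the summands, as is also done in robust planar registration [2].

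**Lemma 4.4.** *For any $\sigma>0$, the number*

$$c_{jk}=\min_{\mu\in G_{jk}}\sum_{l=1}^N\Phi\big(|\mu a_{lj}-b_{lk}|^2/\sigma\big) \tag{4.2}$$

*and a minimizer $\mu_{jk}$ can be computed in $\mathcal O(NL^2d^2)$.*

*Proof.* Fix $\omega$. For each row $l$ and each integer $|m|\le m_0$, consider the condition
$$Q_l(t)-\sigma\kappa^m(1+t^2)\ge0 .$$
Its left side has at most two intervals of monotonicity. So its truth value changes at most twice along $T_\omega$, and bisection locates the changes in $\mathcal O(L)$.

For a fixed row, these changes cut $T_\omega$ into $\mathcal O(L)$ blocks. On each block a single piece $\sum_{s=0}^d\phi_sy^s$ of $\Phi$ applies. We identify it in $\mathcal O(L)$ by testing one point. By (4.1), the $l$-th summand on this block equals $R_l(t)/(1+t^2)^d$, where
$$R_l(t)=\sum_{s=0}^d\phi_s\sigma^{-s}Q_l(t)^s(1+t^2)^{d-s}.$$
Horner's scheme gives $R_l$ in $\mathcal O(d^2)$. The preparation of all rows thus costs $\mathcal O(NL^2+NLd^2)$.

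Sort the $\mathcal O(NL)$ cuts of all rows, in $\mathcal O(NL^2)$. Pass through them from left to right and maintain the polynomial $R=\sum_lR_l$. Each cut replaces one summand, which costs $\mathcal O(d)$.

Between consecutive cuts, the objective is $R(t)/(1+t^2)^d$ with $\deg R\le2d$. Lemma 3.1 minimizes it there in $\mathcal O(d^2L)$. We keep the best of the $\mathcal O(NL)$ results from the two arcs. □

## 5 The solution of the entire problem for p ≠ 2

For $\mathbb F=\mathbb R$ we put $G_{jk}=\{1,-1\}$ and again define $c_{jk}$ and $\mu_{jk}$ by (4.2). We call an isometry *admissible* if $\mu_j\in G_{j\pi(j)}$ for all $j$. By (2.2) and Lemma 4.2, for both fields and every $q$,

$$\min_{U\text{ admissible}}\|AU-B\|_q\le(1+\theta)\rho_q. \tag{5.1}$$

### 5.1 The general case

The function $\Phi$ approximates $y^{q/2}$ with a small relative error only in a window, which is narrow for large $q$. We use the solution for $q=\infty$ to place this window correctly.

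**Algorithm 5.1.**

*Input:* $A$, $B$, $q\in[1,\infty]$, and $\varepsilon$, with the parameters (2.1).

*Output:* An $\varepsilon$-solution.

1. Compute the descriptions of all grids $G_{jk}$.
2. Solve the problem for $q=\infty$ as in section 4.2. If $\mathbb F=\mathbb C$, move the $n$ chosen scalars to their grids by Lemma 4.2. Call the result $U_\infty$, and set $\sigma=\|AU_\infty-B\|_\infty^2$.
3. If $\sigma=0$ or $q\ge M/\eta$, output $U_\infty$ and stop.
4. Construct $\Phi$, and compute all $c_{jk}$ and $\mu_{jk}$ in (4.2).
5. Find an optimal assignment $\pi$ for the integer weights $\lfloor(2n/\eta)\min\{c_{jk},2M\}\rfloor$.
6. Output the isometry $\tilde U$ given by $\pi$ and the scalars $\mu_{j\pi(j)}$.

**Lemma 5.2.** *Algorithm 5.1 returns an $\varepsilon$-solution.*

*Proof.* Step 2 ensures

$$\rho_\infty\le\sqrt\sigma\le(1+\theta)\rho_\infty. \tag{5.2}$$

If $\sigma=0$, then $U_\infty$ is optimal. If $q\ge M/\eta$, then $M^{1/q}\le1+M/q\le1+\eta$. Since $\rho_\infty\le\rho_q$, it follows that
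$$\|AU_\infty-B\|_q\le(1+\eta)(1+\theta)\rho_\infty\le(1+\varepsilon)\rho_q .$$

Now let $\sigma>0$ and $q<M/\eta$. Then $(1+\theta)^q\le\sqrt e$. Define
$$F(U)=\sigma^{-q/2}\|AU-B\|_q^q,\qquad\tilde F(U)=\sum_{l,k}\Phi\big(|(AU-B)_{lk}|^2/\sigma\big).$$
By (5.2), every isometry satisfies

$$F(U)\ge(1+\theta)^{-q}>1/2. \tag{5.3}$$

Let $U_0$ minimize $F$ among the admissible isometries. From (5.1) and $\rho_q^q\le M\rho_\infty^q\le M\sigma^{q/2}$ we get $F(U_0)\le\sqrt e\,M$.

After rescaling, the rounding in step 5 loses at most $\eta/(2n)$ per edge. Comparing $\pi$ with the permutation of $U_0$ and using Lemma 3.2 (i), we obtain

$$\sum_j\min\{c_{j\pi(j)},2M\}\le\tilde F(U_0)+\frac\eta2\le(1+3\eta)F(U_0)+\frac\eta2<2M. \tag{5.4}$$

All terms are nonnegative, so none of the chosen costs is truncated. The left side of (5.4) is therefore $\tilde F(\tilde U)$.

By Lemma 3.2 (iii), all $M$ arguments of $\Phi$ in $\tilde F(\tilde U)$ are smaller than $\kappa^{m_0}$. Hence Lemma 3.2 (ii) applies to each of them. Together with (5.3) and (5.4) this yields
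$$(1-4\eta)F(\tilde U)\le(1-3\eta)F(\tilde U)-\frac\eta2\le\tilde F(\tilde U)\le(1+4\eta)F(U_0).$$
Taking $q$-th roots and using (5.1), we conclude that
$$\|A\tilde U-B\|_q\le\frac{1+4\eta}{1-4\eta}(1+\theta)\rho_q\le(1+16\eta)\rho_q=(1+\varepsilon)\rho_q.\qquad\square$$

*Proof of Theorem 1.1 (i).* Steps 1 and 2 cost $\mathcal O(n^2L+Nn^2\log N)$. Step 4 costs $\mathcal O(Nn^2L^2d^2)$, by Lemma 4.4 in the complex case and by direct evaluation in the real case. The weights in step 5 are at most $4nM/\eta$. Each is found by bisection in $\mathcal O(L)$, and the assignment costs $\mathcal O(n^{2.5}L)$. Since $n<N$ and $d=\mathcal O(\log(1/\varepsilon))$, the arithmetic bound follows.

For the bit complexity, call a rational number *short* if it has $(\tau+L)^{\mathcal O(1)}$ bits. We follow the steps of the algorithm.

- The numbers $t_0$ and $\lambda_0^2$ are short. Hence so are the power of two $\lambda$, the step $\delta$, and all grid points.
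- The breakpoints, minimizers and squared minima in Lemma 4.3 have the form $r+s\sqrt z$ with short $r,s,z$. Two such numbers are compared exactly by a constant number of sign tests and squarings. After the move to the grid, $U_\infty$ has rational real and imaginary parts, and $\sigma$ is short.
- The thresholds $\sigma\kappa^m$ are short. So are the $\mathcal O(Ld)$ numbers $\phi_s\sigma^{-s}$, which therefore have a short common denominator. The polynomials $Q_l$ have integer coefficients. So every sum $R$ in Lemma 4.4 has this same denominator and has short coefficients.
- Euclid's algorithm over $\mathbb Q$ has a bit complexity polynomial in the degree and the coefficient length [11, chapter 6]. Each call of Lemma 3.1 thus takes $(\tau+L)^{\mathcal O(1)}$ bit operations and returns a short value.
- Step 5 solves an assignment problem with integer weights of $\mathcal O(L)$ bits.

This proves the bit bound. The output scalars are $\pm1$ or values of $\mu_\omega$ at rational points, so they have modulus exactly one. □

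Multiplying $A$ and $B$ by a common denominator shows that the runtime is polynomial for arbitrary rational input as well.

### 5.2 The special case of even q

*Proof of Theorem 1.1 (iii).* Let $q=2r$. For $|\mu|=1$,
$$\|\mu a_{\cdot j}-b_{\cdot k}\|_q^q=\sum_{s,s'=0}^r(-1)^{s+s'}\binom rs\binom r{s'}\mu^{s-s'}\sum_{l=1}^N\big(a_{lj}^s\bar a_{lj}^{s'}\big)\big(b_{lk}^{r-s}\bar b_{lk}^{r-s'}\big).$$
The inner sums for all $(j,k)$ are given by $(r+1)^2$ matrix products. The grids require only $A^*B$ and the column norms. All of this costs $\mathcal O(Nn^{1.38}+n^2L)$.

Substituting $\mu=\mu_\omega(t)$ gives a function $R(t)/(1+t^2)^r$ with $R$ real and $\deg R\le2r$. Lemma 3.1 therefore finds the minimum $c'_{jk}$ over $G_{jk}$ in $\mathcal O(L)$. In the real case we compare the two signs instead.

Let $c_*$ be the optimal bottleneck value for the weights $c'_{jk}$. If $c_*=0$, the bottleneck assignment solves the problem. Otherwise the optimal sum $\Sigma$ lies in $[c_*,nc_*]$. We solve the assignment problem with the weights
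$$\left\lfloor\frac{n}{\eta c_*}\min\{c'_{jk},2nc_*\}\right\rfloor$$
in $\mathcal O(n^{2.5}L)$. The truncated costs of the result add up to at most $\Sigma+\eta c_*<2nc_*$. So none of them is truncated, and their sum is at most $(1+\eta)\Sigma$. By (5.1) we have an $\varepsilon$-solution. □

### 5.3 The case 𝔽 = ℝ

*Proof of Theorem 1.1 (iv).* We accelerate steps 2 and 4 of Algorithm 5.1. Lemma 5.2 uses step 2 only through (5.2).

Use item (iii) to compute a $\frac12$-solution for the exponent $2$, and let $z_0$ be its value. If $z_0=0$, we are done. Otherwise $z_0/(2M)\le\rho_\infty\le z_0$.

To test whether $\rho_\infty\le z$, apply Lemma 3.3 with $f(x)=[\,|x|>z\,]$ to $(A,B)$ and to $(-A,B)$. This identifies the pairs $(j,k)$ for which one of the two signs gives a column error of at most $z$. Then search for a perfect matching among these pairs. A test costs $\mathcal O(Nn^{1.69}+n^{2.5})=\mathcal O(Nn^{1.69})$. After $\mathcal O(L)$ bisection steps we have an isometry $U_\infty$ for which (5.2) holds.

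For step 4, apply Lemma 3.3 with $f(x)=\Phi(x^2/\sigma)$ to the same two pairs of matrices. This function has $\mathcal O(L)$ pieces of degree at most $2d$, so the cost is $\mathcal O(Nn^{1.69}Ld^2)$. The other steps stay within this bound. □

## 6 The cases p = 2 and q ≠ 2

We encode the question whether a subspace contains a *sign vector*, that is, a vector in $\{1,-1\}^n$. Reductions that start from this question occur in [4] and [5]. A penalty which pushes a point of the sphere towards the sign vectors is also used in [20]. We need such a penalty for the entrywise norms, and an argument that covers complex vectors.

In positive 1-in-3 SAT, one is given three-element subsets of $\{1,\dots,n-1\}$, where $n\ge4$. One asks for a set which meets each of them in exactly one element. This problem is NP-complete [10, problem LO4].

Add the index $n$ to each triple. Let $V$ be the space of row vectors $x\in\mathbb F^n$ with $\sum_{k\in S}x_k=0$ for each resulting quadruple $S$. Normalizing $x_n=1$ shows that the instance is solvable if and only if $V$ contains a sign vector. Let $\Pi$ be the orthogonal projector onto $V^\perp$. It is a real rational matrix, computable in polynomial time. Put $\beta=1/(8n^3)$.

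**Lemma 6.1.** *If some $x\in\mathbb F^n$ satisfies $\|x\|_2^2=n$, $\|x\|_\infty\le1+\beta$ and $\|x\Pi\|_2\le\beta$, then $V$ contains a sign vector.*

*Proof.* We have $|x_k|^2\ge n-(n-1)(1+\beta)^2\ge1-3n\beta>0$. So the numbers $z_k=x_k/|x_k|$ satisfy $|z_k-x_k|\le3n\beta$. The indicator vector of a quadruple $S$ lies in $V^\perp$ and has Euclidean norm two. Therefore

$$\Big|\sum_{k\in S}z_k\Big|\le2\beta+12n\beta<\frac2{n^2}. \tag{6.1}$$

The $n$ lines $\mathbb Rz_k$ leave an angular gap of at least $\pi/n$. Multiply all $z_k$ by one complex number of modulus one, so that each line makes an angle of at least $\pi/(2n)$ with the imaginary axis. This preserves (6.1). We claim that the signs of the real parts now form a vector in $V$.

Otherwise some quadruple contains three numbers whose real parts have the same sign, say positive. Their arguments $\xi_1\le\xi_2\le\xi_3$ satisfy $\xi_3-\xi_1\le\pi-\pi/n$. Projecting their sum onto the middle one shows that its modulus is at least
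$$1+\cos(\xi_2-\xi_1)+\cos(\xi_3-\xi_2)\ge1+2\cos^2\frac{\xi_3-\xi_1}2\ge1+2\sin^2\frac{\pi}{2n}\ge1+\frac2{n^2}.$$
The fourth number has modulus one, so this contradicts (6.1). □

Let $h=1$ if $q=1$, let $h=n$ if $1<q<2$, and let $h=0$ if $q>2$. With the row vector $\mathbf 1=(1,\dots,1)$, define
$$\Psi(x)=\|(x-h\mathbf 1,\ x+h\mathbf 1)\|_q .$$
All sign vectors have the same value $\Psi_0$.

**Lemma 6.2.** *There is a positive integer $C_1$, depending only on $q$, with the following property. If $\|x\|_2^2=n$ and $\|x\|_\infty>1+\beta$, then $\Psi(x)\ge\Psi_0+\gamma$, where $\gamma=n^{-C_1}$.*

*Proof.* For $q=\infty$ this is immediate. For $q=1$, the inequality $|z-1|+|z+1|\ge2\max\{1,|z|\}$ gives $\Psi(x)\ge\Psi_0+2\beta$.

Let $2<q<\infty$. The function $\chi(y)=y^{q/2}-1-\frac q2(y-1)$ is nonnegative for $y\ge0$ and increasing for $y\ge1$. Moreover, $\chi(1)=\chi'(1)=0$, and $\chi''$ has a positive lower bound $c_q$ on $[1,2]$. Hence
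$$\Psi(x)^q-\Psi_0^q=2\sum_k\chi(|x_k|^2)\ge2\chi(1+\beta)\ge c_q\beta^2 .$$

Let $1<q<2$ and $|z|\le\sqrt n<h$. We have $|h\pm z|^2=h^2+|z|^2\pm2h\Re z$. So the concavity of $y^{q/2}$ gives
$$|h+z|^q+|h-z|^q\ge(h+|z|)^q+(h-|z|)^q=2\sum_{j\ge0}\binom q{2j}h^{q-2j}|z|^{2j},$$
with equality for real $z$. All coefficients of this series are positive. By Jensen's inequality, $\sum_k|x_k|^{2j}\ge n$ for every $j$. For $j=2$ the excess is $\sum_k(|x_k|^2-1)^2\ge\beta^2$. Thus
$$\Psi(x)^q-\Psi_0^q\ge2\binom q4n^{q-4}\beta^2 .$$

In the last two cases $\Psi(x)\le4n^2$. The mean value theorem therefore turns the gap between the $q$-th powers into the stated gap. □

*Proof of Theorem 1.2.* If $V=\{0\}$, the instance is unsolvable. Otherwise scale a nonzero rational vector of $V$ to a real vector $a$ with $\|a\|_2^2=n$. Choose a polynomially bounded integer $\Lambda\ge n^2(\Psi_0+1)/\beta$, and set
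$$A=\begin{bmatrix}\Lambda\Pi\\a\\a\end{bmatrix},\qquad B=\begin{bmatrix}\Lambda\Pi\\h\mathbf 1\\-h\mathbf 1\end{bmatrix}.$$

Suppose that $V$ contains a sign vector $x$. Let $U$ be the reflection along $a-x$, or the identity if $a=x$. Then $aU=x$ and $\Pi U=\Pi$. Hence $\rho_q\le\Psi_0$.

Conversely, let $U$ be unitary with $\|AU-B\|_q<\Psi_0+\gamma$. Put $x=aU$ and $E=\Pi U-\Pi$. Then $\|x\|_2^2=n$. The last two rows and Lemma 6.2 give $\|x\|_\infty\le1+\beta$. The first $n$ rows give $\|E\|_2\le n(\Psi_0+1)/\Lambda$. Since $xE^*=a\Pi-x\Pi=-x\Pi$, we obtain
$$\|x\Pi\|_2\le\sqrt n\,\|E\|_2\le\beta .$$
By Lemma 6.1 the instance is solvable. So unsolvable instances have $\rho_q\ge\Psi_0+\gamma$.

It remains to make the entries integers. If each entry of $A$ and $B$ changes by at most $\zeta$, then $\|AU-B\|_q$ changes by at most $M(n+1)\zeta$ for every unitary $U$. Choose $1/\zeta$ as a polynomially bounded integer with $M(n+1)\zeta\le\gamma/4$, and round all entries to multiples of $\zeta$. The two cases now have
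$$\rho_q\le\Psi_0+\gamma/4\qquad\text{and}\qquad\rho_q\ge\Psi_0+3\gamma/4,$$
respectively. The number $\Psi_0\le4n^2$ can be computed within $\gamma/16$ in polynomial time. So an approximation within $1+n^{-C}$ separates the two cases if $C$ is large enough. Multiplication by $1/\zeta$ gives polynomially bounded integer entries and preserves the ratio. □

## 7 Conclusions

For $p\ne2$, the $(\ell_p,\ell_q)$ Procrustes problem with rational data can be solved globally to any relative accuracy, in a time polynomial in the input length and the number of requested digits. This holds over both fields, with the exponent $q$ as part of the input. In this sense, the choice between speed and a global guarantee described in [8] is unnecessary. For $p=2$ and each fixed rational or infinite $q\ne2$, no such algorithm exists unless P = NP. The remaining case $p=q=2$ is the classical one.

Our results are worst-case bounds, and we have not tested the algorithms numerically. For general finite $q$ they concern approximation, and they do not decide whether the minimum equals a given number. It remains open whether the factor $Nn^2$ in Theorem 1.1 (i) can be reduced by a power of $n$ when $\mathbb F=\mathbb C$ and $q$ is not an even integer.

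## Bibliography

[1] Amir, T.; Kovalsky, S.; Dym, N.: Symmetrized robust Procrustes: constant-factor approximation and exact recovery, arXiv:2207.08592 (2022).

[2] Ask, E. et al.: Tractable and reliable registration of 2D point sets, Proc. ECCV (2014).

[3] Bhattacharjee, S. S.; Campbell, D.; Shome, R.: Rubix: global correspondence-free point set alignment through assignment geometry, arXiv:2610.10408 (2026).

[4] Bhattiprolu, V.: Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531 (2026).

[5] Briët, J.; Regev, O.; Saket, R.: Tight hardness of the non-commutative Grothendieck problem, Proc. FOCS (2015).

[6] Cohen, M. B.; Lee, Y. T.; Miller, G.; Pachocki, J.; Sidford, A.: Geometric median in nearly linear time, Proc. STOC (2016).

[7] Coppersmith, D.; Winograd, S.: Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9, 251–280 (1990).

[8] Fankhänel, J.; Benner, P.: Computational solutions of a family of generalized Procrustes problems, Preprint 2014-6, Fakultät für Mathematik, TU Chemnitz (2014).

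[9] Gabow, H. N.; Tarjan, R. E.: Faster scaling algorithms for network problems, SIAM J. Comput. 18, 1013–1036 (1989).

[10] Garey, M. R.; Johnson, D. S.: Computers and Intractability, Freeman (1979).

[11] von zur Gathen, J.; Gerhard, J.: Modern Computer Algebra, 3rd ed., Cambridge University Press (2013).

[12] Greengard, L.; Rokhlin, V.: A fast algorithm for particle simulations, J. Comput. Phys. 73, 325–348 (1987).

[13] Hopcroft, J. E.; Karp, R. M.: An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, SIAM J. Comput. 2, 225–231 (1973).

[14] Jubran, I.; Feldman, D.: Aligning points to lines: provable approximations, arXiv:1807.08446 (2018).

[15] Labib, K.; Uznański, P.; Wolleb-Graf, D.: Hamming distance completeness, Proc. CPM (2019).

[16] Li, C.-K.; So, W.: Isometries of $\ell_p$-norm, Amer. Math. Monthly 101, 452–453 (1994).

[17] Matoušek, J.: Computing dominances in $E^n$, Inform. Process. Lett. 38, 277–278 (1991).

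[18] Schönemann, P. H.: A generalized solution of the orthogonal Procrustes problem, Psychometrika 31, 1–10 (1966).

[19] Sharir, M.; Agarwal, P. K.: Davenport–Schinzel Sequences and Their Geometric Applications, Cambridge University Press (1995).

[20] Shu, K.: The unbalanced Procrustes problem is NP-hard, arXiv:2612.01913 (2026).

[21] Trendafilov, N. T.: On the $\ell_1$ Procrustes problem, Future Generation Computer Systems 19, 1177–1186 (2003).
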